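# THE PRICE OF GROUP-SPECIFIC REGRESSORS IN ESTIMATING THE DIMENSION OF CURVE DATA

Claude

*Autonomous unpublished manuscript*

Kneip (1994) estimates the dimension of a linear model for $N$ regression curves with common regressors. This paper determines what is lost if the curves form $T$ groups of size $q$ and regressors are common only within a group. For normal errors and fixed $L$, the minimax rate for testing that every group has dimension at most $L$ is the rate for $qT^{1/(L+1)}$ curves with common regressors, rather than $N=qT$. If $s$ components are strong in every group, the exponent becomes $1/(L+1-s)$. The rates follow from a product rule. When all groups have the same $L+1$ eigenvalues, each at most a quarter of the preceding one, the last component becomes detectable when a product of *all* the rescaled eigenvalues reaches the order $T^{-1/2}$. The lower bounds are attained by a test based on mixed discriminants, whereas the pooled sum of small eigenvalues gains nothing from $T$ in the worst case. For groups of fixed size, Kneip's conditions on signal strength and on the smoothing parameter still permit consistent estimation of dimensions up to three, but not up to four.

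*AMS subject classifications.* 62G10, 62C20, 62H25.

*Key words and phrases.* Curve data, rank tests, minimax lower bounds, mixed discriminants, Engel curves.

**1. Introduction.** A component that is too weak to be seen in one regression curve may be found by examining many. Kneip (1994) made this precise for $N$ curves which are linear combinations of the same $L_0$ unknown functions. He projects each curve on a space of dimension $h$ and compares sums of small eigenvalues with $\chi^2$ quantiles. For fixed $L_0$, his procedure finds components whose mean square is of order $1/n$, where $n$ is the number of design points. The main growth condition is $h^3/N\to0$, whatever the value of $L_0$.

The 144 Engel curves of his application belong to nine commodities in 16 years. Demand theory bounds the dimension at given prices, and hence within a year [Gorman (1981), Lewbel (1991)]. It allows the span of the curves to move when prices change. This suggests the setup

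$$Y_{ijt}=m_{jt}(X_i)+\epsilon_{ijt},\qquad i=1,\dots,n,\quad j=1,\dots,q,\quad t=1,\dots,T,\tag{1.1}$$

$$m_{jt}(X_i)=\sum_{r=1}^{L}\theta_{jrt}\,g_{rt}(X_i).\tag{1.2}$$

There are $N=qT$ curves, and the basis functions $g_{rt}$ may depend on the group $t$. We write $L_0$ for the smallest $L$ for which (1.2) holds, and $H_L$ for the hypothesis $L_0\le L$. Kneip's model is the case $T=1$.

How much of the gain from many curves survives in (1.2)? For normal errors and fixed $L$ we obtain the following answers.

1. The minimax rate for testing $H_L$ against smooth alternatives is that of $qT^{1/(L+1)}$ curves with common regressors. If $s\le L$ components are strong in every group, it is that of $qT^{1/(L+1-s)}$ curves. There is thus no loss when all $L$ components are strong, and each weak one lowers the exponent.

2. Suppose that $q$ is fixed, $h\to\infty$, and all groups have the same dimension, at most $L^*$, where $2\le L^*\le q$. Under Kneip's condition on signal strength, this dimension can be estimated uniformly consistently if and only if $h^{L^*}/N\to0$. His growth condition suffices for $L^*\le3$. For $L^*\ge4$ it does not suffice for any procedure.

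3. Adding Kneip's statistics over the groups does not attain these bounds, however the critical value is chosen. We construct a test that does. With replicated design points, it also tolerates sub-Gaussian errors with unknown variances and unknown correlations within a group.

Tests for the rank of a single matrix go back to Anderson (1951); see Cragg and Donald (1997) and Chen and Fang (2019). Chakraborty and Panaretos (2022) treat noisy curves with one covariance operator. The scale at which a low-rank signal becomes visible in one matrix is well understood [Onatski, Moreira and Hallin (2013), Carpentier and Nickl (2015)], and we claim no novelty for $T=1$.

Closest to our hypothesis are tests for the maximal rank of a matrix that varies with a covariate or with time. Donald, Fortuna and Pipiras (2011) consider varying coefficients. Jacod and Podolskij (2013) and Fissler and Podolskij (2017) use determinants for volatility matrices, and Reiß and Winkelmann (2023) derive optimal detection rates for time-varying covariance matrices. In those problems the matrix varies regularly and can be estimated locally. In (1.2) the groups are unrelated, and a weak component cannot be estimated in any of them. To our knowledge, the dependence on $T$ found here is new.

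Several tools are borrowed. Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Moments of a spectrum are used by Kong and Valiant (1017 is a misprint; see the references) and Thépaut and Verzelen (2024). Exponents that deteriorate with the number of components are familiar from finite mixtures [Heinrich and Kahn (2018)].

Section 2 fixes the notation, and Section 3 describes the test. Section 4 contains the lower and upper bounds. Unknown variances are treated in Section 5, and Section 6 returns to the expenditure data. All proofs are in the Appendix.

**2. Basic settings.** Throughout, $L\ge1$ and $0<\alpha<1/4$ are fixed, $k:=L+1$, and $q,h\ge k$. Positive constants $c,C,c_1,\dots$ depend only on $L$, $\alpha$ and, where these occur, on $\nu$, $\sigma$ and $D$. They never depend on $n,h,q,T$ or the curves. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors or matrices.

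2.1. *The error term.* Except in Section 5, we work under the following condition.

ASSUMPTION 1. The $\epsilon_{ijt}$ are independent $N(0,1)$ variables.

2.2. *Normalization.* Let $\underline m_{jt}$ and $\underline Y_{jt}$ be the vectors of values at the design points. Let $\lambda_{1t}\ge\lambda_{2t}\ge\cdots$ be the eigenvalues of $q^{-1}\sum_j\underline m_{jt}\underline m_{jt}'$. If the basis functions of each group are normalized as in Kneip (1994), then $\lambda_{rt}=q^{-1}\sum_jn\theta_{jrt}^2$.

Fix an orthonormal basis of $\mathbb R^n$, for instance the orthogonal polynomials of the design. Its first $h$ vectors form a matrix $\Gamma_h$, and the smoother is $W_h:=\Gamma_h\Gamma_h'$. Replacing $\underline m_{jt}$ by $W_h\underline m_{jt}$ gives the projected eigenvalues $\tilde\lambda_{rt}$.

Let $A_t$ and $B_t$ be the $q\times h$ matrices with rows $\underline m_{jt}'\Gamma_h$ and $\underline Y_{jt}'\Gamma_h$. The entries of the matrices $B_t-A_t$ are independent $N(0,1)$ variables, and $H_L$ implies $\operatorname{rank}(A_t)\le L$. Set

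$$\tau:=(qh)^{1/2},\qquad G_t:=A_tA_t'/\tau,\qquad x_{rt}:=(q/h)^{1/2}\tilde\lambda_{rt}.$$

The $x_{rt}$ are the eigenvalues of $G_t$, padded with zeros. We call $x_t=(x_{1t},x_{2t},\dots)$ the *spectrum* of group $t$. On this scale, a single group reveals a component when its eigenvalue is a large constant.

Let $e_k$ be the $k$th elementary symmetric polynomial. The strength of a deviation from $H_L$ will be measured by

$$\Psi(x):=(1+x_k)\,e_k\Big(\frac{x_1}{1+x_1},\frac{x_2}{1+x_2},\dots\Big).\tag{2.1}$$

This vanishes if and only if $x_k=0$. If there are exactly $L+1$ components, then

$$\Psi(x)=x_{L+1}\prod_{r=1}^{L}\frac{x_r}{1+x_r}.\tag{2.2}$$

**3. The testing procedure.**

3.1. *A first approach.* Let $R_L(B)$ be the squared Euclidean distance from $B$ to the matrices of rank at most $L$. Kneip's statistic for group $t$ is $R_L(B_t)$. It is natural to reject $H_L$ when $\sum_tR_L(B_t)$ exceeds a fixed critical value.

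PROPOSITION 1. *Under Assumption 1, suppose that such a test has level $\alpha$ on $H_L$. Then its power is at most $C/T$ at every alternative with $\sum_rx_{rt}\le1/(24L)$ for all $t$.*

The critical value must allow for null models with strong components. Weak components leave the fitted subspace free to follow the noise, which lowers the residual. The resulting deficit accumulates over the groups.

3.2. *A refinement.* We need a statistic whose mean is exactly zero on all of $H_L$, and whose variance does not grow with the strong components. If $q>h$, transpose all matrices $A_t$ and $B_t$; this leaves the spectra unchanged. We may thus assume $q\le h$.

For $q\times q$ matrices $H_1,\dots,H_k$ define

$$\Phi(H_1,\dots,H_k):=\frac1{k!}\sum_{\pi}\operatorname{sgn}(\pi)\prod_{(l_1\cdots l_a)}\operatorname{tr}(H_{l_1}\cdots H_{l_a}).\tag{3.1}$$

The sum is over the permutations of $\{1,\dots,k\}$ and the product over the cycles of $\pi$. Up to a factor, this is a mixed discriminant [Bapat (1989)]. It is linear in each argument. By the classical expression of $e_k$ in power sums, $\Phi(H,\dots,H)$ is $e_k$ of the eigenvalues of $H$.

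The test has four steps.

1. Split each $B_t$ into $2k+2$ independent copies $B_{tl},B_{tl}^*$, $l=0,\dots,k$. To do so, append $2k+1$ independent standard normal matrices to $B_t$, mix them by an orthogonal matrix whose first column is constant and positive, and multiply by $(2k+2)^{1/2}$. This device is standard [Nemirovski (2000)].

2. Compute $\widehat G_{tl}:=(B_{tl}B_{tl}^{*\prime}+B_{tl}^*B_{tl}')/(2\tau)$ and
$$S_t:=\widehat G_{t0}+\big(1+\max\{0,-\lambda_{\min}(\widehat G_{t0})\}\big)I.$$
Let $w_t$ be the $k$th largest eigenvalue of $S_t$.

3. With $H_{tl}:=S_t^{-1/2}\widehat G_{tl}S_t^{-1/2}$, compute $U_t:=w_t\,\Phi(H_{t1},\dots,H_{tk})$.

4. Reject $H_L$ if $\sum_tU_t>KT^{1/2}$ or $\max_tw_t>KT^{1/2}$. The constant $K$ is supplied by Theorem 2.

REMARK 1. Only the following properties of step 1 will be used. All copies are independent, those of group $t$ have mean $A_t$, and each of their error matrices $Z$ satisfies

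$$E\exp\langle M,Z\rangle\le\exp(\sigma^2\|M\|_2^2/2)\quad\text{for all }M.\tag{3.2}$$

Under Assumption 1 this holds with $\sigma^2=2k+2$.

REMARK 2. The matrix $S_t$ damps the strong components. It need not estimate anything consistently, because $S_t^{-1/2}G_tS_t^{-1/2}$ always has the same rank as $G_t$.

**4. Theoretical results.**

4.1. *Detecting one further component.* We begin with the lower bound. It concerns spectra with $k$ nonzero entries satisfying

$$0<x_{r+1}\le x_r/4,\qquad r=1,\dots,L.\tag{4.1}$$

This is a gap condition of the kind imposed in Kneip's Assumption 3. Write $\chi^2(P_1,P_0):=\int(dP_1/dP_0-1)^2dP_0$.

THEOREM 1. *Under Assumption 1, let $x=(x_1,\dots,x_k,0,\dots)$ satisfy (4.1) and $\Psi(x)\le c_1$. There are two prior distributions for the curves, both supported in the range of $W_h$, with the following properties.*

(i) *Under the first, every group has dimension $L$, and the nonzero entries of its spectrum are at least $x_k$.*

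(ii) *Under the second, every group has dimension $L+1$ and spectrum $x$.*

(iii) *The resulting laws $P_0$ and $P_1$ of the data satisfy*
$$\chi^2(P_1,P_0)\le\exp\big(C_1T\Psi(x)^2\big)-1.$$

*In particular, if $T^{1/2}\Psi(x)\le c_2$, every test of level $\alpha$ for $H_L$ has power at most $2\alpha$ at some alternative in which all groups have spectrum $x$.*

The converse requires neither gaps nor equal spectra.

THEOREM 2. *Under Assumption 1 there are constants $K$ and $C_2$ such that the test of Section 3.2 has level $\alpha$ on $H_L$, and has power at least $1-\alpha$ whenever*

$$\sum_{t=1}^T\Psi(x_t)\ge C_2T^{1/2}.\tag{4.2}$$

For a common spectrum satisfying (4.1), the boundary of detectability is therefore

$$x_{L+1}\prod_{r=1}^L\frac{x_r}{1+x_r}\asymp T^{-1/2}.$$

The components allowed by the null hypothesis enter this formula. The weaker they are, the harder it is to find the next one.

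4.2. *Dimensionality.* Fix $L^*\ge2$ and $D>0$. Let $\mathcal C$ consist of all collections of curves whose groups have the same dimension $L_0\in\{1,\dots,L^*\}$ and satisfy $\tilde\lambda_{L_0t}\ge D$ for all $t$. This is the signal condition of Kneip's Assumption 4, applied to each group. Following his sequential scheme, let $\widehat L_0$ be the smallest $L\in\{1,\dots,L^*-1\}$ not rejected by our test. Set $\widehat L_0:=L^*$ if there is none.

PROPOSITION 2. *Under Assumption 1, consider a sequence of problems with $q\ge L^*$ and $q/h\to0$. An estimator of $L_0$ whose error probability tends to zero uniformly over $\mathcal C$ exists if and only if*

$$T(q/h)^{L^*}\to\infty.\tag{4.3}$$

*In that case $\widehat L_0$ is such an estimator, provided that the level tends to zero slowly enough.*

For fixed $q$, condition (4.3) reads $h^{L^*}/N\to0$. For example, if $N\asymp h^{7/2}$, then $h^3/N\to0$, yet no procedure distinguishes dimension three from dimension four uniformly over $\mathcal C$.

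4.3. *Smooth curves.* We now choose $h$ and measure alternatives by the lack of fit

$$\Delta_L:=\frac1{nT}\sum_{t=1}^T\sum_{r>L}\lambda_{rt}.$$

This is the smallest mean squared error, over curves and design points, of an approximation of the form (1.2).

For $\nu>0$ and $s\in\{0,\dots,L\}$, let $\mathcal M(\nu,s)$ be defined by

$$\frac1{qn}\sum_{j=1}^q\|\underline m_{jt}-W_h\underline m_{jt}\|_2^2\le h^{-2\nu}\quad(1\le h\le n),\qquad\lambda_{st}\ge an,\tag{4.4}$$

for all $t$, where $a:=L^{-2\nu-1}/2$. The first condition is the usual approximation property of functions with $\nu$ derivatives. The second says that $s$ components have mean squares bounded away from zero, and is void for $s=0$. Put

$$N_*:=q\,T^{1/(L+1-s)},\qquad\rho:=\min\big\{(n^2N_*)^{-2\nu/(4\nu+1)},\ (nN_*)^{-1/2}\big\}.$$

THEOREM 3. *Under Assumption 1 the following hold for all $n\ge n_0(L,\nu)$, $q>L$ and $T\ge1$.*

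(i) *For a suitable $h$, the test of Section 3.2 has level $\alpha$ on $H_L$ and power at least $1-\alpha$ on $\mathcal M(\nu,s)\cap\{\Delta_L\ge C_3\rho\}$.*

(ii) *Every test of level $\alpha$ on $H_L\cap\mathcal M(\nu,s)$ has power at most $2\alpha$ somewhere in $\mathcal M(\nu,s)\cap\{\Delta_L\ge c_3\rho\}$.*

With common regressors we have $T=1$ and $N_*=N$. Thus $N_*$ is the number of curves with common regressors that would give the same rate. The second term in $\rho$ applies when it is best not to smooth.

**5. Unknown variances.** Estimating a variance in each group and dividing by it could introduce a bias that accumulates over $t$. With replicated observations, no variance estimate is needed.

ASSUMPTION 2. For each $i$ and $t$, the vector $(m_{1t}(X_i),\dots,m_{qt}(X_i))'$ is observed $2k+2$ times. The error vectors $\epsilon\in\mathbb R^q$ are independent. Each satisfies $E\exp\langle u,\epsilon\rangle\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u$, with a known bound $\sigma$.

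The error distributions, including their covariance matrices, may be unknown and may vary with $i$ and $t$.

PROPOSITION 3. *Under Assumption 2, replace step 1 by projecting each replicate separately. Then Theorem 2 and Theorem 3(i) remain true, with constants that also depend on $\sigma$.*

For $\sigma^2\ge2k+2$, Assumption 2 includes independent normal errors of variance $2k+2$. The averages of the replicates are then sufficient and satisfy Assumption 1. The lower bounds therefore apply to this larger model too.

**6. The family expenditure survey.** Kneip finds that four or five functions describe all 144 budget-share curves. This does not contradict Gorman's bound of three, which concerns each year separately. The hypothesis suggested by that bound is $H_3$, with $q=9$ and $T=16$.

The structure of these data suits Section 5. Budget shares are bounded, the nine shares of a household are correlated, and households in one expenditure bin act as replicates. All nine curves of a year are averaged over a bin with the same weights, so binning cannot raise their dimension.

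For $s=3,2,1,0$ strong components, $N_*$ equals $144$, $36$, about $23$, and $18$. In the worst case, 16 years count as two. These figures illustrate the exponents only. Our constants are not optimized, and we have not reanalyzed the data.

## APPENDIX

PROOF OF PROPOSITION 1. By symmetry assume $q\le h$. Put $d:=(q-L)(h-L)$, and let $Z$ be a standard normal $q\times h$ matrix.

First let $A$ have upper left block $\omega I_L$ and zeros elsewhere. If $A+F$ is a nearest matrix of rank at most $L$ to $A+Z$, then $\|F\|_2\le2\|Z\|_2$. As $\omega\to\infty$, its lower right block $F_{22}=F_{21}(\omega I+F_{11})^{-1}F_{12}$ tends to zero. Hence $\liminf R_L(A+Z)\ge\|Z_{22}\|_2^2$. By Fatou's lemma, a $\chi^2_{Td}$ variable exceeds the critical value with probability at most $\alpha$. By Cantelli's inequality, the critical value is at least $Td-(2Td)^{1/2}$.

Next, $\|B\|_2^2-R_L(B)$ is the maximum of $\|\Pi B\|_2^2$ over projections $\Pi$ of rank $L$. It is convex and even in $B$. By the symmetry of $Z$, for any $A$,

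$$ER_L(A+Z)\le\|A\|_2^2+ER_L(Z).\tag{A.1}$$

Projecting out the span of the first $L-1$ columns of $Z$ gives $R_L(Z)\le R_1(Z_1)$. Here $Z_1$ is standard normal of size $q_1\times h_1$, with $q_1=q-L+1\ge2$ and $h_1=h-L+1$. Put $\tau_1:=(q_1h_1)^{1/2}\ge\tau/L$.

Householder reflections transform $Z_1$ into a matrix whose upper left $2\times2$ block has rows $(\xi_1,0)$ and $(\xi_2,\xi_3)$. The $\xi_i$ are independent $\chi$ variables with $h_1$, $q_1-1$ and $h_1-1$ degrees of freedom. With $g:=\xi_1^2+\xi_2^2-\xi_3^2$,

$$\|Z_1\|^2\ge\xi_1^2+\xi_2^2+\big(g^2/4+\xi_2^2\xi_3^2\big)^{1/2}-g/2.$$

We have $Eg=q_1\le\tau_1$ and $E\xi_2\xi_3\ge(2/\pi)\{(q_1-1)(h_1-1)\}^{1/2}\ge\tau_1/\pi$. Jensen's inequality gives

$$E\|Z_1\|^2\ge q_1+h_1-1+\tau_1\big\{(1/4+\pi^{-2})^{1/2}-1/2\big\}\ge q_1+h_1-1+\tau_1/12.$$

Thus $ER_L(Z)\le d-\tau/(12L)$. At the stated alternatives, (A.1) yields $ER_L(B_t)\le d-\tau/(24L)$. Since $R_L^{1/2}$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{var}R_L(B_t)\le4ER_L(B_t)\le4\tau^2$. Chebyshev's inequality completes the proof. □

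Theorem 1 rests on two lemmas. The first removes one eigenvalue while preserving all elementary symmetric polynomials except the last.

LEMMA 1. *Let $z_1,\dots,z_p$ be positive, with $z_{r+1}\le z_r/4$. There is a $z^0\in[0,\infty)^p$ with one zero entry and $p-1$ entries larger than $z_p$, such that $e_j(z^0)=e_j(z)$ for $1\le j<p$.*

PROOF. Let $Q(u):=\prod_r(1-u/z_r)$. The polynomials $Q$ and $Q-1$ differ only in their constant terms. It suffices to show that the roots of $Q-1$ have the stated form. One root is $0$.

Let $1\le i\le p-2$ with $p-i$ even. At $u=z_i/2$, the product of the first $i$ factors of $Q$ is at least $1-\frac12\sum_{j\ge0}4^{-j}=1/3$. The remaining factors are negative and even in number. Their moduli are at least $1,7,31,\dots$. Hence $Q(z_i/2)\ge7/3$, and $Q-1$ has two roots in $(z_{i+1},z_i)$. If $p$ is even, there is a further root above $z_1$. For either parity this accounts for all $p$ roots. □

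For $1\le p\le\min\{k,q,h\}$ and $z\in[0,\infty)^p$, let $\mathbb P_z$ be the law of

$$\tau^{1/2}\sum_{r=1}^pz_r^{1/2}u_rv_r'+Z.\tag{A.2}$$

Here $(u_r)$ and $(v_r)$ are uniformly distributed orthonormal frames in $\mathbb R^q$ and $\mathbb R^h$, $Z$ is standard normal, and the three are independent. The next lemma requires only $q,h\ge p$. Put $\beta:=1/(24k^2)$.

LEMMA 2. *If $z$ and $z^0$ are as in Lemma 1 and $\sum_rz_r\le\beta/2$, then*

$$\chi^2(\mathbb P_z,\mathbb P_{z^0})\le C(z_1\cdots z_p)^2.$$

PROOF. Let $u,\tilde u$ and $v,\tilde v$ be independent uniform unit vectors in $\mathbb R^q$ and $\mathbb R^h$, and put $\xi:=\tau\langle u,\tilde u\rangle\langle v,\tilde v\rangle$. This variable is symmetric. Its even moments are at most those of a product of two independent standard normal variables. Hence $Ee^{\lambda\xi}\le(1-\lambda^2)^{-1/2}$ for $|\lambda|<1$, and

$$Ee^{|\xi|/2}\le3.\tag{A.3}$$

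For $\zeta\in\mathbb C^p$ put $A:=\tau^{1/2}\sum_r\zeta_ru_rv_r'$ and

$$f_z(B):=E_{u,v}\exp\big(\langle A,B\rangle-\langle A,A\rangle/2\big),\qquad z_r:=\zeta_r^2,$$

with the inner product extended bilinearly. This is an entire function of $\zeta$, invariant under sign changes and permutations. Its homogeneous Taylor terms are therefore polynomials in $e_1(z),\dots,e_p(z)$. Bounded values of these polynomials give bounded $z$, so the series converges locally uniformly in them. Thus

$$f_z(B)=F\big(e_1(z),\dots,e_p(z);B\big)$$

with $F(\cdot\,;B)$ entire. For nonnegative $z$, $f_z$ is the density of $\mathbb P_z$ with respect to the standard normal law $\mathbb P_0$. We write $\mathbb E_0$ for expectation under that law.

Suppose that $|z_r|\le2\beta$ for all $r$. Take four independent pairs of frames, and form $A^1,A^2$ with $\zeta$ and $A^3,A^4$ with $\bar\zeta$. Gaussian integration gives

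$$\mathbb E_0|f_z|^4=E\exp\Big(\sum_{i<j}\langle A^i,A^j\rangle\Big).$$

The modulus of the exponent is at most $2\beta$ times a sum of $6p^2$ variables distributed as $|\xi|$. Since $12p^2\beta\le1/2$, Hölder's inequality and (A.3) show that

$$\mathbb E_0|f_z|^4\le3.\tag{A.4}$$

If $|e_j(z)|\le\beta^j$ for all $j$, then all $|z_r|\le2\beta$. Indeed, outside that disc the leading term of $\prod_r(u-z_r)$ dominates the sum of the others.

For the given $z$, write $e_j:=e_j(z)\le(\beta/2)^j$. Cauchy's formula yields

$$f_z-f_{z^0}=\frac1{2\pi i}\oint_{|\omega|=\beta^p}F(e_1,\dots,e_{p-1},\omega;\cdot)\,\frac{e_p}{\omega(\omega-e_p)}\,d\omega.$$

By (A.4) and Minkowski's inequality,

$$\big(\mathbb E_0|f_z-f_{z^0}|^4\big)^{1/4}\le2\cdot3^{1/4}\beta^{-p}e_p.\tag{A.5}$$

It remains to control small values of $f:=f_{z^0}$. We use a convexity argument from spin glass theory [Talagrand (2003)]. Since $\mathbb E_0f=1$ and $\mathbb E_0f^2\le2$, the Paley–Zygmund inequality gives $\mathbb P_0(f\ge1/2)\ge1/8$. With $A^1,A^2$ now formed from $z^0$, the argument for (A.4) gives

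$$\mathbb E_0\|\nabla f\|_2^2=E\langle A^1,A^2\rangle e^{\langle A^1,A^2\rangle}\le Ee^{2|\langle A^1,A^2\rangle|}\le3.$$

Hence the closed set $\Omega:=\{f\ge1/2,\ \|\nabla f\|_2\le7\}$ has probability at least $1/16$. The function $\log f$ is convex. Its tangent plane at a nearest point of $\Omega$ shows that

$$\log f(B)\ge-\log2-14\operatorname{dist}(B,\Omega).$$

For the standard normal law, $\mathbb E_0\exp(\operatorname{dist}(B,\Omega)^2/4)\le1/\mathbb P_0(\Omega)$ [Maurey (1991)]. It follows that $\mathbb E_0f^{-2}\le C$. By the Cauchy–Schwarz inequality and (A.5),

$$\chi^2(\mathbb P_z,\mathbb P_{z^0})=\mathbb E_0\frac{(f_z-f)^2}{f}\le\big(\mathbb E_0|f_z-f|^4\big)^{1/2}\big(\mathbb E_0f^{-2}\big)^{1/2}\le Ce_p^2.\qquad\square$$

PROOF OF THEOREM 1. Put $a_1:=\beta/(4k)$, and let $s$ be the number of $x_r$ exceeding $a_1$. By (2.2),

$$\Psi(x)\ge(a_1/2)^s\prod_{r=s+1}^k(x_r/2).\tag{A.6}$$

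Choose $c_1<(a_1/2)^k$. Then $p:=k-s\ge1$. Let $\tau_s:=\{(q-s)(h-s)\}^{1/2}\ge\tau/k$ and $z_r:=x_{s+r}\tau/\tau_s$ for $r\le p$. We have $\sum_rz_r\le4ka_1/3\le\beta/2$. By (A.6), $z_1\cdots z_p\le C\Psi(x)$.

Take the $A_t$ independent and block diagonal. The first block is the fixed diagonal matrix with entries $(\tau x_r)^{1/2}$, $r\le s$. The second is the signal in (A.2), in dimensions $(q-s)\times(h-s)$. It is formed from $z^0$ under the first prior and from $z$ under the second. Let the curves be the rows of $A_t\Gamma_h'$. Lemma 1 gives (i), and (ii) holds by construction.

All coordinates of the data outside the second blocks are independent of those blocks and have the same law under both priors. Since $1+\chi^2$ is multiplicative over independent factors, Lemma 2 gives (iii). The last assertion follows because total variation distance is at most $\frac12(\chi^2)^{1/2}$. □

For the upper bounds we need an elementary inequality. If $y_1\ge y_2\ge\cdots\ge0$, then

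$$p!\,e_p(y)\ge\Big(\sum_{r\ge p}y_r\Big)^p.\tag{A.7}$$

To see this, write the left side as a sum over ordered $p$-tuples of distinct indices, and sum out the indices one at a time. At each step at most $p-1$ indices are excluded.

The next two lemmas concern one group, so we omit $t$. They use only $q\le h$ and the properties in Remark 1.

LEMMA 3. *There is a random variable $V\ge1$, determined by $A$ and the two copies with $l=0$, such that*

$$V^{-1}(G+I)\le S\le V(G+I).\tag{A.8}$$

*Each moment of $V$ is bounded by a constant depending only on its order and on $\sigma$.*

PROOF. Let $Z,Z^*$ be the two error matrices, and put $\bar Z:=(Z+Z^*)/2$. Then

$$\tau(\widehat G_0-G)=A\bar Z'+\bar ZA'+(ZZ^{*\prime}+Z^*Z')/2.\tag{A.9}$$

Let $\Pi$ project on the row space of $A$. We have $\pm(A\bar Z'+\bar ZA')\le AA'/2+2\bar Z\Pi\bar Z'$. With $J:=(2\|\bar Z\Pi\|^2+\|ZZ^{*\prime}\|)/\tau$, it follows that

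$$G/2-JI\le\widehat G_0\le3G/2+JI.$$

Thus $S\le3G/2+(1+2J)I$. Moreover $S\ge I$ and $S\ge G/2+(1-J)I$, so $G+I\le(2+2J)S$. This proves (A.8) with $V:=2+2J$.

A unit sphere in dimension at most $q$ has a $1/4$-net of at most $9^q$ points. The norm of a bilinear form is at most twice its maximum over two such nets. By (3.2) and a union bound, $\|\bar Z\Pi\|^2\le8\sigma^2(5q+u)$ with probability at least $1-e^{-u}$, for any $u>0$.

For unit vectors $b_1,b_2\in\mathbb R^q$, put $\xi:=Z'b_1$ and $\xi^*:=Z^{*\prime}b_2$. Let $g$ be an independent standard normal vector in $\mathbb R^h$. Applying (3.2) twice gives

$$Ee^{\lambda\langle\xi,\xi^*\rangle}\le Ee^{\lambda^2\sigma^2\|\xi\|_2^2/2}=Ee^{\lambda\sigma\langle g,\xi\rangle}\le(1-\lambda^2\sigma^4)^{-h/2}.$$

For $\lambda\sigma^2=\frac12(q/h)^{1/2}$, the right side is at most $e^{q/4}$. Another union bound gives $\|ZZ^{*\prime}\|\le4\sigma^2\tau(5+u)$ with probability at least $1-e^{-u}$. Since $q\le\tau$, we obtain $P(J>20\sigma^2(5+u))\le2e^{-u}$. □

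LEMMA 4. *Let $\mu$ and $v$ be the conditional mean and variance of $U$, given the copies with $l=0$. Then $\mu=0$ if $x_k=0$. In general, for every $\eta>0$,*

$$\mu\ge V^{-k-1}\Psi(x),\qquad v\le\eta\mu^2+C_\eta V^{2k+2}(1+x_k)^2.$$

PROOF. Let $\tilde x_r$ be the eigenvalues of $\widetilde G:=S^{-1/2}GS^{-1/2}$. By (A.8) and the Courant–Fischer theorem,

$$\frac{V^{-1}x_r}{1+x_r}\le\tilde x_r\le\frac{Vx_r}{1+x_r},\qquad V^{-1}(1+x_k)\le w\le V(1+x_k).\tag{A.10}$$

Conditionally, $H_1,\dots,H_k$ are independent with mean $\widetilde G$. Hence $\mu=w\,e_k(\tilde x)$, which proves both claims about $\mu$. All moments below are conditional.

For symmetric $F$, the decomposition (A.9), applied to $\widehat G_l$, gives

$$\tau\operatorname{tr}F(\widehat G_l-G)=\langle FA,Z\rangle+\langle FA,Z^*\rangle+\langle FZ,Z^*\rangle.$$

The three terms are uncorrelated. By (3.2), the covariance operators of $Z$ and $Z^*$ have norm at most $\sigma^2$. Therefore

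$$\operatorname{var}\operatorname{tr}(F\widehat G_l)\le\frac{2\sigma^2}{\tau}\operatorname{tr}(FGF)+\frac{\sigma^4}q\|F\|_2^2.$$

Put $E_l:=H_l-\widetilde G$ and $\Lambda:=1+\operatorname{tr}\widetilde G$. For any $M$, take $F=S^{-1/2}(M+M')S^{-1/2}/2$. Since $S\ge I$ and $\tau\ge q$, we obtain

$$E\langle M,E_l\rangle^2\le\frac{C\Lambda}{q}\|M\|_2^2.\tag{A.11}$$

Now insert $H_l=\widetilde G+E_l$ in (3.1) and expand. A cycle containing $j\ge1$ error matrices contributes a factor

$$\operatorname{tr}\big(E_{l_1}\widetilde G^{a_1}\cdots E_{l_j}\widetilde G^{a_j}\big),\qquad a_i\ge0.$$

This is a multilinear form in independent centered matrices. The sum of its squared coefficients is $\prod_i\|\widetilde G^{a_i}\|_2^2\le q^j\Lambda^{2\sum a_i}$. The covariance operator of $E_{l_1}\otimes\cdots\otimes E_{l_j}$ is the tensor product of the individual ones. By (A.11), the factor has second moment at most $C\Lambda^{j+2\sum a_i}$; the powers of $q$ cancel.

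A cycle of length $i$ without error matrices contributes at most $\Lambda^i$. Different cycles are independent, and every term of $\Phi-E\Phi$ contains an error matrix. The number of terms depends only on $k$. Consequently $\operatorname{var}\Phi\le C\Lambda^{2k-1}$.

By (A.7) and (A.10), $\Lambda\le1+LV+(k!\,e_k(\tilde x))^{1/k}$. Thus

$$\operatorname{var}\Phi\le CV^{2k}+Ce_k(\tilde x)^{2-1/k}\le\eta\,e_k(\tilde x)^2+C_\eta V^{2k}.$$

Multiply by $w^2$ and use (A.10). □

PROOF OF THEOREM 2. Under $H_L$, Lemmas 3 and 4 and (A.10) give $EU_t=0$, $EU_t^2\le C$ and $Ew_t^2\le C$. The $U_t$ are independent. By Chebyshev's inequality and a union bound, the rejection probability is at most $C/K^2$. Fix $K$ so that this is at most $\alpha$.

Now assume (4.2) with $C_2\ge1$, and write $\Psi_+:=\sum_t\Psi(x_t)$. Fix a constant $b$ with $EV_t\le b\alpha/4$. If $1+x_{kt}>bKT^{1/2}$ for some $t$, then (A.10) gives $w_t>KT^{1/2}$ with probability at least $1-\alpha/4$. We may therefore assume $1+x_{kt}\le bKT^{1/2}$ for all $t$.

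If $x_{kt}\ge1$, then $\Psi(x_t)\ge2^{-k}(1+x_{kt})$. Hence

$$\sum_t(1+x_{kt})^2\le4T+2^kbKT^{1/2}\Psi_+\le C\Psi_+^2/C_2.$$

Let $\bar V:=\sum_t\Psi(x_t)V_t/\Psi_+$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$\bar V\le b\quad\text{and}\quad\sum_tV_t^{2k+2}(1+x_{kt})^2\le C\Psi_+^2/C_2.$$

On this event, Lemma 4 and Jensen's inequality give

$$\mu_+:=\sum_t\mu_t\ge b^{-k-1}\Psi_+,\qquad\sum_tv_t\le(\eta+C_\eta'/C_2)\mu_+^2.$$

Take $\eta=\alpha/16$. Then take $C_2$ so large that $C_\eta'/C_2\le\alpha/16$ and $C_2\ge2Kb^{k+1}$. The conditional probability of accepting is at most that of $\sum_tU_t\le\mu_+/2$, which is at most $\alpha/2$ by Chebyshev's inequality. □

PROOF OF PROPOSITION 2. For $L<L_0$, every spectrum in $\mathcal C$ satisfies $\Psi(x_t)\ge c(q/h)^{L^*/2}$ once $q\le h$. Under (4.3), condition (4.2) eventually holds for any fixed level $\alpha$. Theorem 2 then bounds the error probability of $\widehat L_0$ by $L^*\alpha$, uniformly over $\mathcal C$. Let $\alpha$ decrease slowly.

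If (4.3) fails, $T(q/h)^{L^*}$ is bounded along a subsequence. Apply Theorem 1 with $L=L^*-1$ and $x_r=4^{L^*-r}D(q/h)^{1/2}$. Here $\Psi(x)\le C(q/h)^{L^*/2}\to0$. Both priors are supported in $\mathcal C$, and $\chi^2(P_1,P_0)$ stays bounded along the subsequence. For any event $\mathcal E$,

$$P_1(\mathcal E)^2\le\big(1+\chi^2(P_1,P_0)\big)P_0(\mathcal E).$$

Thus no estimator can equal $L^*$ with probability tending to one under $P_1$ and to zero under $P_0$. □

PROOF OF THEOREM 3. Put $p:=k-s$, $b:=T^{-1/(2p)}$ and $h_*:=\min\{n,(n^2N_*)^{1/(4\nu+1)}\}$. Then

$$qn\rho=(qh_*)^{1/2}b,\qquad\rho\le n^{-1/2},\qquad\rho\le h_*^{-2\nu},\tag{A.12}$$

with equality in the last relation if $h_*<n$. For $n\ge n_0$ we have $h_*\ge k$.

(i) Take $h=\lceil h_*\rceil$. The approximation error in (4.4) is at most $\rho$; it is zero if $h=n$. Projection subtracts a positive semidefinite matrix from the Gram matrix of each group. Hence $\tilde\lambda_{rt}\le\lambda_{rt}$ and $\sum_r(\lambda_{rt}-\tilde\lambda_{rt})\le n\rho$.

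If $s\ge1$, it follows that $x_{st}\ge n^{1/2}(a-\rho)\ge1$ for $n\ge n_0$. With $\delta_t:=\sum_{r>L}x_{rt}$, we also obtain from (A.12) that

$$\frac1T\sum_t\delta_t\ge(q/h)^{1/2}n(\Delta_L-\rho)\ge(C_3-1)b/2.$$

If $x_{kt}\ge1$, definition (2.1) gives $\Psi(x_t)\ge2^{-L}\delta_t$. If $x_{kt}<1$, apply (A.7) to the numbers $x_{rt}/(1+x_{rt})$ with $r>s$. This gives $\Psi(x_t)\ge2^{-s}(\delta_t/2)^p/p!$. In both cases, since $b\le1$,

$$\Psi(x_t)\ge c\min\{\delta_t^p,\delta_t\}\ge c\,b^{p-1}(\delta_t-b).$$

Sum over $t$ and use $b^p=T^{-1/2}$. For large $C_3$ we obtain (4.2), and Theorem 2 applies.

(ii) Take $h=\lfloor h_*\rfloor$, and construct two block diagonal priors as in the proof of Theorem 1. The first block is now $(aqn)^{1/2}I_s$. The second is formed from $z_r:=\varepsilon4^{1-r}b$, $r\le p$, or from the corresponding $z^0$. Here $0<\varepsilon\le3\beta/8$.

By (A.12), the squared Euclidean norm of the second block is at most $\frac12qnh^{-2\nu}$ under either prior. That of the first is $saqn\le\frac12qnL^{-2\nu}$. For a smoother of rank $h'$, the first block contributes to the error in (4.4) only if $h'<s$, and the second only if $h'<h$. Both priors are therefore supported in $\mathcal M(\nu,s)$.

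Under the prior formed from $z^0$, $H_L$ holds. Under the other, each $A_t$ has rank $k$, and

$$\Delta_L\ge\min\{a,\ \tau_sz_p/(qn)\}\ge c\varepsilon\rho.$$

By Lemma 2, the $\chi^2$ divergence for one group is at most $C\varepsilon^{2p}/T$. For a small fixed $\varepsilon$, the two laws of the full data are within $\alpha$ in total variation. □

PROOF OF PROPOSITION 3. The error matrix of a projected replicate is $Z=\mathbf E\Gamma_h$, where $\mathbf E$ is $q\times n$ with independent columns. We have $\langle M,Z\rangle=\langle M\Gamma_h',\mathbf E\rangle$ and $\|M\Gamma_h'\|_2=\|M\|_2$. Assumption 2 thus implies (3.2). The proofs of Theorem 2 and Theorem 3(i) used no properties of the errors beyond those in Remark 1. □
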